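# No Noise Level Makes Randomized Least-Squares Value Iteration Efficient in Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized least-squares value iteration (RLSVI) in its original form: ridge regression, one Gaussian perturbation per step, and a greedy policy. Existing polynomial regret bounds in low-rank MDPs concern variants that truncate the value estimates or replace them by a default. We show that the original algorithm has no such guarantee under any tuning. For every ridge parameter there is a low-rank MDP with two actions, dimension $d$ and horizon $H$ on which RLSVI has linear regret for $e^{\Omega(dH)}$ episodes, at every noise level. We also prove an upper bound that matches this exponent up to a logarithmic factor. If the noise level is tuned separately at each step, the learning time is $d^{\Theta(H)}$ for large $H$ and $d\ge H^2$.

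## 1 Introduction

Randomized value functions offer a simple way to explore in reinforcement learning: fit the action values, perturb the fit, and act greedily. The basic algorithm of this kind is RLSVI, which Osband et al. (2016) designed to combine exploration with linear generalization. In tabular problems it has polynomial Bayesian regret (Osband et al., 2016, 2019), and Russo (2019) proved a polynomial worst-case bound without truncating the estimates.

With function approximation, some assumption on the dynamics is needed, since a linear optimal action-value function does not suffice for any algorithm (Weisz et al., 2021). The standard assumption is that the MDP has low rank. Polynomial regret is then attainable by optimism (Jin et al., 2020) and by randomization (Zanette et al., 2020; Ishfaq et al., 2021; Cassel et al., 2024).

All of these methods restrict the range of their estimates, by clipping or by assigning a default value to poorly covered features. This leaves open whether RLSVI itself is efficient in low-rank MDPs. Linear bandits suggest that it might be. There, Thompson sampling can fail at the posterior variance (Hamidi and Bayati, 2020), but a polynomial inflation of the variance repairs it (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017).

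In this paper we answer the question in the negative and determine the worst-case learning time of RLSVI, which is $e^{\widetilde\Theta(dH)}$. Our starting point is the idea of Zanette et al. (2020) that exploration in RLSVI is governed by a one-dimensional biased random walk. Their default value keeps the bias bounded independently of the injected noise, so enough noise overcomes it. We construct MDPs in which the injected noise generates the bias. The ratio of bias to standard deviation is then of order at least $\sqrt{dH}$ at every noise level. The same walk gives our upper bound, once the default value is replaced by conditioning on a rare event.

## 2 Preliminaries

We consider an MDP with horizon $H$, a finite action set, rewards $r_t(s,a)\in[0,1]$ and transition kernels $\mathbb P_t$. We write $V_t^\pi$ for the value of a policy $\pi$, and $V_t^\star$ for that of an optimal policy $\pi^\star$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

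**The learning problem.** In episode $k$ the agent sees an initial state $s_{1k}$ and plays a policy $\pi_k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi_k}\big)(s_{1k}).$$
Our lower bounds use a fixed initial state. Our upper bounds allow arbitrary ones.

**Low-rank MDPs.** The agent knows feature maps $\phi_t(s,a)\in\mathbb R^d$.

**Assumption 1.** For some $B\ge1$ and every $t\in[H]$,
$$r_t(s,a)=\phi_t(s,a)^\top\theta^r_t,\qquad \mathbb P_t(s'\mid s,a)=\phi_t(s,a)^\top\psi_t(s'),$$
where $\|\phi_t(s,a)\|\le1$, $\|\theta_t^r\|\le B$ and $\int_{s'}\|\psi_t(s')\|\le B$.

We call this class $\mathcal M(d,H,B)$. For $\theta\in\mathbb R^d$ define
$$V_{t}^\theta(s)=\max_a\phi_t(s,a)^\top\theta,\qquad \mathcal T_t\theta=\theta_t^r+\int_{s'}\psi_t(s')V^\theta_{t+1}(s'),$$
with $V^\theta_{H+1}=0$. Let $\phi_t^\pi$ be the expected feature at step $t$ under $\pi$ from the current initial state. The following is the random walk of Zanette et al. (2020) in the absence of a default value.

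**Proposition 1.** Take any $\bar\theta_1,\dots,\bar\theta_H$ and $\bar\theta_{H+1}=0$. Put $\bar V_t=V_t^{\bar\theta_t}$ and $\Delta_t=\bar\theta_t-\mathcal T_t\bar\theta_{t+1}$. For every policy $\pi$,
$$(\bar V_1-V_1^\pi)(s_1)\ge\sum_{t=1}^H\langle\phi_t^\pi,\Delta_t\rangle,$$
with equality for the greedy policy.

*Proof.* By Assumption 1, $\phi_t^\top\bar\theta_t=r_t+\mathbb P_t\bar V_{t+1}+\phi_t^\top\Delta_t$. The left side is at most $\bar V_t$, with equality at greedy actions. Take expectations under $\pi$ and sum over $t$. ∎

## 3 Algorithm

**Algorithm 1 (RLSVI).** Fix $\lambda>0$. In each episode $k$:

1. Set $\bar V_{H+1,k}=0$.
2. For $t=H,\dots,1$, let $\Sigma_{tk}=\lambda I+\sum_{i<k}\phi_{ti}\phi_{ti}^\top$, draw $\xi_{tk}\sim\mathcal N(0,\sigma_{tk}^2\Sigma_{tk}^{-1})$, and set
$$\bar\theta_{tk}=\Sigma_{tk}^{-1}\sum_{i<k}\phi_{ti}\big[r_{ti}+\bar V_{t+1,k}(s_{t+1,i})\big]+\xi_{tk},\qquad \bar V_{tk}=V_t^{\bar\theta_{tk}}.$$
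3. Play greedily with respect to $\bar Q_{tk}=\phi_t^\top\bar\theta_{tk}$ and record the trajectory.

Here $\phi_{ti}$ and $r_{ti}$ are the feature and reward at step $t$ of episode $i$. Given the past, the perturbations are independent.

**Noise schedules.** A schedule is *uniform* if $\sigma_{tk}=\sigma_k>0$, where $\sigma_k$ may depend arbitrarily on earlier episodes. This covers constant, inflated and annealed noise. A schedule is *stepwise* if $\sigma_{tk}=\sigma_t>0$ for fixed numbers $\sigma_1,\dots,\sigma_H$.

**The issue of self-generated bias.** Each increment $\Delta_t$ is the sum of a perturbation and a regression error. The regression error scales with the target $\bar V_{t+1}$, and this target contains the perturbations of all later steps. Raising the noise level therefore raises both parts of the increment.

## 4 Main Result

**Theorem 1.** Let $d\ge3$, $H\ge3$ and $\lambda>0$. There is an MDP in $\mathcal M(d,H,C(d+H+1/\lambda))$ with two actions such that, for every uniform schedule and every $K$,
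$$\mathbb E\,\mathrm{Regret}(K)\ge cH\min\{K,\ e^{cdH}\}.$$

The norm bound in Theorem 1 grows as $\lambda\to0$. A second construction covers that regime.

**Theorem 2.** Let $H\ge4$, $0<\lambda\le1/(4800H)$, and let $b$ be an integer with $1\le b\le d-2$. There is an MDP in $\mathcal M(d,H,C)$ with $2^b$ actions such that, for every uniform schedule and every $K$,
$$\mathbb E\,\mathrm{Regret}(K)\ge cH\min\{K,\ e^{cbH}\}.$$

Stepwise schedules do not give polynomial regret either.

**Theorem 3.** Let $H\ge C$, $d\ge H^2$ and $K\le d^{H/20}$. For every $\lambda>0$ and every stepwise schedule, some MDP in $\mathcal M(d,H,C(d+H))$ has $\mathbb E\,\mathrm{Regret}(K)\ge cK$.

These lower bounds are nearly tight.

**Theorem 4.** Let $\lambda=1$ and $\Lambda=2dHB\log(3K)$. There are schedules, depending only on $d,H,B,K$, with the following guarantees on all of $\mathcal M(d,H,B)$.

- (a) A constant noise level gives $\mathbb E\,\mathrm{Regret}(K)\le\Lambda^{CdH}\sqrt K$.
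- (b) A stepwise schedule gives $\mathbb E\,\mathrm{Regret}(K)\le\Lambda^{CH}\sqrt K$.

Fix a large constant $C_0$ and a small constant $\epsilon_0>0$. Define the *learning time* as the least $K$ for which some tuning has expected regret at most $\epsilon_0K$ on all of $\mathcal M(d,H,C_0(d+H))$.

**Corollary 1.** For $d\ge3$ and $H\ge4$, the learning time with uniform schedules lies between $e^{cdH}$ and $e^{CdH\log(dH)}$. For $H\ge C$ and $d\ge H^2$, the learning time with stepwise schedules is $d^{\Theta(H)}$.

The construction also applies to optimism. By *unclipped LSVI-UCB* we mean Algorithm 1 without the perturbation, but with a bonus $\alpha_k\|\phi_t(s,a)\|_{\Sigma_{tk}^{-1}}$ added to each action value before maximizing.

**Proposition 2.** For every $\lambda>0$ there is a two-action MDP in $\mathcal M(C,3,C(1+1/\lambda))$ with the following property. For every sequence $\alpha_k>0$, with probability at least $0.15$, unclipped LSVI-UCB has $\mathrm{Regret}(K)\ge K/8-C(1+\lambda)$ for all $K$.

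**Comparison with Zanette et al. (2020).** Their algorithm has regret $\mathrm{poly}(d,H,B,\log K)\sqrt K$ on every instance above. They introduce the default value to control large estimates in the analysis, and do not study the regret of the unmodified algorithm. Our results show that the default value reduces the learning time from exponential to polynomial.

**Comparison with Hamidi and Bayati (2020).** This is the closest lower bound that we know. It gives linear regret for $e^{\Omega(d)}$ rounds for linear Thompson sampling without inflation. Theorem 1 holds under every inflation, already for $H=3$, and its exponent is $dH$.

**Comparison with Russo (2019).** In the MDP of Theorem 1, the distinct feature vectors at each step are linearly independent. It is therefore a tabular MDP written in a different basis. Polynomial regret for untruncated RLSVI in tabular problems depends on the choice of indicator features.

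**Comparison with Cassel and Rosenberg (2024).** They discuss why clipping appears necessary in linear MDPs although it is dispensable in tabular ones. Theorem 1 and Proposition 2 prove that RLSVI and LSVI-UCB fail without it.

Several ingredients have precedents. Maximizing over noisy estimates creates an upward bias (Thrun and Schwartz, 1993). Least-squares backups need not be monotone or stable (Gordon, 1995; Tsitsiklis and Van Roy, 1996), and they can amplify errors on a prescribed offline dataset (Wang et al., 2021). In our construction the algorithm collects the harmful dataset itself and then declines to extend it. Geometrically growing noise, as in Theorem 4(b), is used by Wu et al. (2025) for deterministic dynamics.

## 5 Proof Outline

In the hard MDPs the agent chooses between *quitting*, which earns nothing, and *entering*, which leads to a rewarding region with constant probability. We describe the argument for Theorem 1 with noise level $\sigma$. The appendix contains the complete proofs.

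### 5.1 Noise Creates Value

The rewarding region consists of $J\asymp d$ parallel lanes of length $L\asymp H$. Each lane state has two actions with the same reward and successor but slightly different features. Suppose each lane has been visited about $N$ times. Maximizing over the two perturbed action values then adds about $\sigma/\sqrt N$ per step. The average estimated value $W$ of the lanes is bounded below by a variable with mean of order $L\sigma/\sqrt N$ and fluctuations of order $\sigma\sqrt{L/(JN)}$.

### 5.2 Regression Reverses the Sign

Entering leads to a state $x$, which continues to the lanes, or to a more frequent state $y$, which does not. Their features form an obtuse angle. While the ridge penalty is still significant, a positive target at $x$ produces a negative fit at $y$. The negative fit dominates the average, and
$$\bar Q(\text{enter})-\bar Q(\text{quit})=Z-\rho W,$$
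where $\rho\ge c$ and $Z$ is a centered Gaussian with standard deviation $O(\sigma\sqrt{L/(JN)})$. For very small $\lambda$, three unlucky episodes produce the same reversal.

### 5.3 A Random Walk with the Wrong Bias

The displayed difference lies $\Omega(\sqrt{JL})$ standard deviations below zero, and $\sigma$ cancels from this ratio. The agent enters with probability $e^{-\Omega(dH)}$. Quitting adds no data about $x$, $y$ or the lanes, so the same bound holds in the next episode. The true rewards increase $W$ and only strengthen the effect.

### 5.4 Rare Optimism and the Upper Bound

With probability $e^{-\widetilde O(dH)}$, every $\Delta_t$ is small and has nonnegative inner product with $\phi_t^{\pi^\star}$. On this event the estimates are bounded without truncation, and Proposition 1 makes them optimistic. The regret is then controlled by the usual uncertainty terms divided by the probability of this event.

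## 6 Concluding Remarks

No choice of ridge parameter and uniform or stepwise noise makes RLSVI polynomially efficient in low-rank MDPs. A logarithmic gap remains in the exponent for uniform schedules. For vanishing $\lambda$, bounded $B$ and two actions, our lower bound is $e^{\Omega(H)}$, and we do not know whether $d$ belongs in that exponent. We have not treated schedules that vary freely with both the step and the history, and we have not optimized constants.

# Appendix

## A Notation

In Appendices B–D the features have norm at most $2$. This loses nothing. Halving the features and doubling $\theta^r,\psi$ leaves the MDP unchanged, and running the algorithm with parameter $\lambda$ on the halved features is equivalent to running it with $4\lambda$ on the original ones. In these appendices, $\lambda$ therefore denotes four times the parameter in the theorems.

When only one feature is listed for a state, all its actions share that feature. At a state with actions *enter* and *quit*, any further actions are copies of *quit*. Rewards are zero unless stated, and unused coordinates are zero. We drop the episode index when it is fixed.

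| Symbol | Meaning |
|---|---|
| $J,\ L,\ 2^b$ | number of lanes, their length, number of actions |
| $N=\lceil1200H\lambda\rceil$ | reference number of visits to a lane |
| $\varepsilon=\sqrt{\lambda/N}$ | size of the action-dependent part of a lane feature |
| $n_j$, $n=\sum_jn_j$ | past visits to lane $j$, and to all lanes |
| $\tau$ | first step of the construction |
| $D=\sum_{t>H-L}\sigma_t$ | total noise level along a lane |
| $T=\sum_{t\ge\tau}\sigma_t^2$ | total noise variance |
| $\mathcal R=(1+JbD^2)/T$ | scale of the squared ratio of bias to fluctuation |

Each step before $\tau$ has a single state with a single feature. Such steps have no influence on the parameters at later steps.

## B The Lanes

Each of the last $L$ steps has $J$ lane states and a sink. Split $J(b+1)+1\le d$ coordinates into $J$ blocks, each indexed by $0,\dots,b$, and one sink coordinate.

- In lane $j$, action $a\in\{\pm1\}^b$ has feature $(1,\varepsilon a/\sqrt b)$ in block $j$. It earns reward $1$ and stays in lane $j$.
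- The sink has the unit feature on its own coordinate and leads to the sink.

These steps are low-rank. Take $\psi_t(\text{lane }j)$ to be coordinate $0$ of block $j$, $\psi_t(\text{sink})$ to be the sink coordinate, and $\theta_t^r=\sum_j\psi_t(\text{lane }j)$. Both norms in Assumption 1 are at most $J+1$.

Fix an episode and condition on the past. The design matrices are block diagonal, so the perturbations of different lanes and of the sink are independent. Let $\bar V^j$ and $U$ be the estimated values of lane $j$ and of the sink at the first lane step.

If the sink has been visited $n_0$ times, its backup multiplies by $n_0/(n_0+\lambda)$ and adds independent noise. Hence
$$U\text{ is a centered Gaussian with variance at most }T/(n_0+\lambda).\tag{1}$$

Write the perturbations of lane $j$ as $\xi_t=\sigma_t\Sigma_t^{-1/2}g_t$, where $\Sigma_t$ is now the relevant block. Collect the standard Gaussian vectors $g_t$ in $g^j$. Call lane $j$ *regular* if $N\le n_j\le32N$.

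**Lemma B.1 (Value of a lane).**

- (a) If $n_j\ge1$, then $\bar V^j\ge G_j$, where $G_j$ is a linear function of $g^j$ with variance at most $T/n_j$.
- (b) If lane $j$ is regular, then $\bar V^j\ge F_j$, where $F_j$ is a $\sqrt{288T/n_j}$-Lipschitz function of $g^j$ and
$$\mathbb EF_j\ge\frac12+\frac{\sqrt b\,D}{20\sqrt N}.$$

*Proof.* Fix a lane step $t$, and write $\bar V_t$ for the value of this lane. All $n_j$ samples have the same target $Y=1+\bar V_{t+1}$. Let $\bar\phi$ be their mean feature. The unperturbed fit is $\hat\theta=n_j\Sigma_t^{-1}\bar\phi\,Y$. Since $\Sigma_t\succeq n_j\bar\phi\bar\phi^\top$, the number $h_t=n_j\|\bar\phi\|^2_{\Sigma_t^{-1}}$ lies in $[0,1]$.

(a) The vector $\bar\phi$ is a convex combination of available features, so
$$\bar V_t\ge h_t(1+\bar V_{t+1})+\bar\phi^\top\xi_t\ge h_t\bar V_{t+1}+\bar\phi^\top\xi_t.$$
The last term has variance at most $\sigma_t^2/n_j$. The $h_t$ depend only on the past, so unrolling proves (a).

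(b) Every feature has coordinate $0$ equal to one. Thus $n_j\bar\phi=(\Sigma_t-\lambda I)e_0$ and
$$\hat\theta=(e_0-\lambda\Sigma_t^{-1}e_0)Y.$$
For each feature $\phi$ of the lane,
$$\|e_0\|_{\Sigma_t^{-1}}\le\|\bar\phi\|_{\Sigma_t^{-1}}+\frac{\varepsilon}{\sqrt\lambda}\le\frac2{\sqrt N},\qquad \|\phi\|_{\Sigma_t^{-1}}\le\|e_0\|_{\Sigma_t^{-1}}+\frac{\varepsilon}{\sqrt\lambda}\le\frac3{\sqrt N}.$$
Cauchy–Schwarz gives $|\phi^\top\hat\theta-Y|\le(6\lambda/N)|Y|\le|Y|/(200H)$. Moreover,
$$\max_\phi\phi^\top\xi_t=\xi_{t,0}+\Gamma_t,\qquad \Gamma_t=\frac{\varepsilon}{\sqrt b}\sum_{i=1}^b|\xi_{t,i}|.$$
Therefore
$$\bar V_t=\kappa_t(1+\bar V_{t+1})+\xi_{t,0}+\Gamma_t$$
for some random $\kappa_t$ with $|\kappa_t-1|\le1/(200H)$. Every product of at most $H$ such factors lies in $[0.99,1.01]$. Unrolling gives
$$\bar V^j\ge F_j:=\frac12+\sum_{t>H-L}\Big(\xi_{t,0}-\frac{|\xi_{t,0}|}{100}+\frac{\Gamma_t}2\Big).$$

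For $i\ge1$,
$$(\Sigma_t^{-1})_{ii}\ge\frac1{(\Sigma_t)_{ii}}=\frac1{\lambda+n_j\varepsilon^2/b}\ge\frac1{33\lambda}.$$
Hence $\mathbb E\Gamma_t\ge\sqrt{2/(33\pi)}\,\sigma_t\sqrt{b/N}\ge0.138\,\sigma_t\sqrt{b/N}$. Also $\mathbb E|\xi_{t,0}|\le1.6\,\sigma_t/\sqrt N$. These two bounds give the stated mean.

As functions of $g_t$, the variables $\xi_{t,0}$ and $\Gamma_t$ are Lipschitz with constants $2\sigma_t/\sqrt N$ and $\sigma_t/\sqrt N$. Each summand of $F_j$ is thus $3\sigma_t/\sqrt N$-Lipschitz. The squared Lipschitz constant of $F_j$ is at most $9T/N\le288T/n_j$. ∎

Define $W=\sum_j(n_j/n)\bar V^j$, with $W=0$ when $n=0$.

**Lemma B.2 (Biased walk).** Let $\rho\ge0$ be determined by the past. Let $Z$ be a centered Gaussian of positive variance, independent of $g^1,\dots,g^J$.

- (a) We have $\mathbb P(Z-\rho W\ge0)\le1/2$.
- (b) Suppose also that $\rho\ge c_1$, $\operatorname{Var}Z\le C_1T/n$, $n\ge JN$, and regular lanes account for at least $n/32$ visits. Then $\mathbb P(Z-\rho W\ge0)\le e^{-c\mathcal R}$, with $c$ depending only on $c_1,C_1$.

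*Proof.* By Lemma B.1(a), $Z-\rho W\le Z-\rho\sum_j(n_j/n)G_j$, where the sum is over visited lanes. The right side is a nondegenerate centered Gaussian. This proves (a).

For (b), replace $\bar V^j$ in $W$ by $F_j$ for regular lanes and by $G_j$ for the other visited lanes. Call the result $F$. Then $W\ge F$ and
$$\mathbb EF\ge\frac1{32}\Big(\frac12+\frac{\sqrt b\,D}{20\sqrt N}\Big).$$
The squared Lipschitz constant of $F$ is at most $\sum_j(n_j/n)^2\,288T/n_j=288T/n$. So $F-Z/\rho$ is a function of a standard Gaussian vector with squared Lipschitz constant at most $(288+C_1/c_1^2)T/n$. By Lemma F.1,
$$\mathbb P(F-Z/\rho\le0)\le\exp\Big(-c\,\frac{n+nbD^2/N}{T}\Big)\le e^{-c\mathcal R}.\qquad∎$$

## C Reversing the Sign

### C.1 Reversal by Regularization

Take $b=1$, $J=\lfloor(d-1)/2\rfloor$ and $L=H-\tau-1$. Set $n^\star=8JN$ and $\gamma=\sqrt{\lambda/n^\star}$. The two steps before the lanes are as follows.

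| Step | State or action | Feature | Successor |
|---|---|---|---|
| $\tau$ | enter | $e_1$ | $x$ with probability $1/8$, otherwise $y$ |
| $\tau$ | quit | $\gamma e_2$ | sink |
| $\tau+1$ | $x$ | $\gamma e_1$ | a uniformly random lane |
| $\tau+1$ | $y$ | $\gamma(-\frac45e_1+\frac35e_2)$ | sink |
| $\tau+1$ | sink | $\gamma e_3$ | sink |

The features at each step are linearly independent, and their dual basis vectors have norm at most $5/(3\gamma)$. Weighting these dual vectors by the transition probabilities defines $\psi$. Since $\gamma^{-2}\le8J(1200H+1/\lambda)$, the MDP is low-rank with $B\le C(d+H+1/\lambda)$.

The number of past visits to $x$ is $n$. Let $m$ be the number of past visits to $y$.

**Lemma C.1.** Suppose $n\le n^\star$ and $m\ge3n$. Then $\bar Q(\text{enter})-\bar Q(\text{quit})=Z-\rho W$, with $\rho,Z$ as in Lemma B.2. If also $n=n^\star$ and $n+m\le32n^\star$, then $\rho\ge1/1100$ and $\operatorname{Var}Z\le36T/n$.

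*Proof.* At step $\tau+1$, the mean target is $W$ at $x$ and $U$ at $y$. Let $(f_x,f_y)$ be the ridge fit to targets $(1,0)$, and $(f'_x,f'_y)$ the fit to targets $(0,1)$. By linearity, for $s\in\{x,y\}$,
$$\bar V(s)=f_sW+f_s'U+\phi(s)^\top\xi_{\tau+1}.$$
At step $\tau$,
$$\bar Q(\text{enter})=\frac{n\bar V(x)+m\bar V(y)}{n+m+\lambda}+\xi_{\tau,1}.$$
The value of quitting does not involve $W$. The claimed decomposition therefore holds with
$$\rho=-\frac{nf_x+mf_y}{n+m+\lambda}.$$
Here $Z$ is linear in $U,\xi_\tau,\xi_{\tau+1}$, and it is nondegenerate because it contains $\xi_{\tau,1}$.

Put $P=n/n^\star\le1$ and $Q=m/n^\star$. The normal equation for targets $(1,0)$ is
$$\lambda\theta=n(1-f_x)\phi(x)-mf_y\phi(y).$$
Taking inner products with $\phi(x)$ and $\phi(y)$ gives
$$f_x=P(1-f_x)+\tfrac45Qf_y,\qquad f_y=-\tfrac45P(1-f_x)-Qf_y.$$
Consequently,
$$f_y=-\frac45\cdot\frac{P(1-f_x)}{1+Q},\qquad f_x=P(1-f_x)\,\frac{1+\frac9{25}Q}{1+Q}.$$
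The second identity implies $1-f_x\in[1/2,1]$. Using $nQ=mP$,
$$-(nf_x+mf_y)=\frac{P(1-f_x)}{1+Q}\Big[\Big(\frac45-\frac{9P}{25}\Big)m-n\Big].$$
The bracket is at least $(0.44-\frac13)m\ge m/10$, so $\rho\ge0$.

Now let $n=n^\star$ and $n+m\le32n^\star$. Then $P=1$, $1+Q\le32$ and $\lambda\le n\le m/3$. Hence
$$\rho\ge\frac12\cdot\frac1{32}\cdot\frac1{10}\cdot\frac35\ge\frac1{1100}.$$

Ridge regression contracts the Euclidean norm of the target vector, so $|nf_x'+mf_y'|\le n+m$. Thus $U$ has a coefficient of absolute value at most one in $\bar Q(\text{enter})$. Its coefficient in $\bar Q(\text{quit})$ lies in $[0,1]$. By (1) and $n_0\ge m\ge n$, its standard deviation is at most $\sqrt{T/n}$.

Four other terms make up $Z$: the weighted average of the perturbations at $x$ and $y$, the perturbation at the sink of step $\tau+1$, and those of *enter* and *quit*. Each has standard deviation at most $\sqrt{T/n}$, because $\gamma^2/\lambda=1/n$ and *enter* has at least $n$ samples. Adding standard deviations gives $\operatorname{Var}Z\le36T/n$. ∎

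Draw in advance an i.i.d. sequence of outcomes for the successive uses of *enter*. Each outcome is either $y$, or $x$ together with a lane. Let $\mathcal E$ be the event that:

1. for every $i$, at most $i/4$ of the first $i$ outcomes are $x$;
2. the first $32n^\star$ outcomes include at least $n^\star$ copies of $x$;
3. among the first $n^\star$ lane indices, at most $J/2$ lanes occur fewer than $N$ times.

**Lemma C.2.** We have $\mathbb P(\mathcal E)\ge0.15$. On $\mathcal E$, when $n=n^\star$, regular lanes account for at least $n^\star/32$ visits.

*Proof.* The running frequencies of $x$ form a nonnegative reverse martingale with mean $1/8$. By Doob's inequality, condition 1 fails with probability at most $1/2$. The waiting time for $n^\star$ copies of $x$ has mean $8n^\star$, so condition 2 fails with probability at most $1/4$.

Each lane count is binomial with mean $8N$. By Chernoff's bound it is below $N$ with probability at most $e^{-3N}<0.05$. By Markov's inequality, condition 3 fails with probability at most $0.1$.

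Fewer than $J/4$ lanes can have more than $32N$ of the $8JN$ visits. On $\mathcal E$, at least $J/4$ lanes are therefore regular. They hold at least $JN/4=n^\star/32$ visits. ∎

### C.2 Reversal by Sampling

Assume $\lambda\le1/(1200H)$, so that $N=1$. Take $J=1$ and $L=H-\tau-2$. Step $\tau$ has one state, with feature $e_1$, which leads to $u$ or $v$ with equal probability.

At step $\tau+1$, each action has a feature $e_1+qe_2$. We set $q=0$ for *quit*, $q=1$ for *enter* at $u$, and $q=1/20$ for *enter* at $v$. With probability $q$ the successor is uniform on $\{x_{-1},x_0,x_1\}$, and otherwise it is the sink. This corresponds to $\psi(x_i)=e_2/3$ and $\psi(\text{sink})=e_1-e_2$.

At step $\tau+2$, state $x_i$ has feature $e_1+ie_2$ and leads to the lane or the sink with equal probability. The sink has feature $e_3$ and leads to the sink. This corresponds to $\psi(\text{lane})=e_1/2$ and $\psi(\text{sink})=e_1/2+e_3$.

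The MDP is low-rank with $B\le C$. The policy quits at both $u$ and $v$ whenever the second coordinate $\bar\theta_{\tau+1,2}$ is negative.

Let $\mathcal E'$ be the event that the first three episodes are
$$(u,\text{enter},x_{-1},\text{sink}),\qquad(v,\text{enter},x_0,\text{sink}),\qquad(v,\text{enter},x_1,\text{lane}).$$
Until the lane is first visited, $\bar\theta_{\tau+1,2}$ is a nondegenerate centered Gaussian, so the agent enters with probability exactly $1/2$. Thus $\mathbb P(\mathcal E')=\frac1{24}\cdot\frac1{480^2}$ for every schedule.

**Lemma C.3.** Suppose that $\mathcal E'$ occurred and that the agent quit in all $m\ge0$ subsequent episodes. Then $\bar\theta_{\tau+1,2}=Z-\rho W$, with $Z$ as in Lemma B.2, $\rho\ge1/81$ and $\operatorname{Var}Z\le CT$.

*Proof.* At step $\tau+2$, the design matrix on the first two coordinates is $\mathrm{diag}(3+\lambda,2+\lambda)$. The coefficient of $W$ in $\bar V(x_i)$ is therefore
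$$f_i=\frac1{3+\lambda}+\frac i{2+\lambda}.$$
At step $\tau+1$ the design matrix is
$$\Sigma=\begin{pmatrix}m+3+\lambda&1.1\\1.1&1.005+\lambda\end{pmatrix},\qquad \frac{\Sigma_{11}}2\le\det\Sigma\le\Sigma_{11}\Sigma_{22}.$$
The coefficient of $W$ on the right side of the normal equations is the vector $(z_1,z_2)$, where
$$z_1=f_{-1}+f_0+f_1>0,\qquad z_2=f_{-1}+\frac{f_0+f_1}{20}\le-\frac1{12}+\frac7{120}=-\frac1{40}.$$
Hence
$$-\rho=\frac{\Sigma_{11}z_2-1.1z_1}{\det\Sigma}\le\frac{z_2}{\Sigma_{22}}\le-\frac1{81}.$$

The second row of $\Sigma^{-1}$ is $(-1.1,\Sigma_{11})/\det\Sigma$. So each $\bar V(x_i)$ enters $\bar\theta_{\tau+1,2}$ with a coefficient of absolute value at most $2$. The value of the sink at step $\tau+2$ has a coefficient of absolute value at most $2.2$, which vanishes when $m=0$. The perturbation $\xi_{\tau+1,2}$ has positive variance at most $2T$.

Each $\bar V(x_i)-f_iW$ is a multiple of $U$, with coefficient at most $\sqrt2$ in absolute value, plus a centered Gaussian of variance at most $T$. The same holds for the sink value when $m\ge1$. By (1), $\operatorname{Var}U\le T/2$. Thus $\operatorname{Var}Z\le CT$. ∎

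## D Regret Lower Bounds

**Proposition D.1.** In either construction, suppose that $\mathcal R\ge\mathcal R_0$ in every episode. Then
$$\mathbb E\,\mathrm{Regret}(K)\ge cL\min\{K,e^{c\mathcal R_0}\}.$$

*Proof.* A policy that quits has value zero, while $V_1^\star\ge L/8$. It suffices to bound the expected number of quitting episodes from below. Let $p=e^{-c\mathcal R_0}$ be the bound from Lemma B.2(b).

For Construction C.1, condition on any outcome sequence in $\mathcal E$. The fresh perturbations are independent of this sequence. Call an entry made when $n\ge n^\star$ an *escape*.

In every episode not preceded by an escape, $n\le n^\star$ and $m\ge3n$. By Lemmas C.1 and B.2(a), the agent then quits with conditional probability at least $1/2$. If moreover $n=n^\star$, then $n+m\le32n^\star$, and Lemmas C.1, C.2 and B.2(b) bound the conditional probability of escape by $p$.

The probability of quitting in episode $k$ is therefore at least $\frac12(1-(k-1)p)$. This is at least $1/4$ for at least $\min\{K,1/(2p)\}$ of the first $K$ episodes. Multiplying by $\mathbb P(\mathcal E)$ proves the claim.

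For Construction C.2, condition on $\mathcal E'$ and call any later entry an escape. Before an escape, $n=N=J=1$ and the lane is regular. Lemmas C.3 and B.2 give the same estimates from episode 4 onward. The first episode is a quitting episode with unconditional probability $1/2$. The expected number of quitting episodes is thus at least
$$\tfrac12+c\min\{(K-3)_+,1/(2p)\},$$
which suffices. ∎

**Proofs of Theorems 1 and 2.** Take $\tau=1$ in Constructions C.1 and C.2 respectively. Under a uniform schedule, $D=L\sigma_k$ and $T=H\sigma_k^2$. Since $L\ge H/4$,
$$\mathcal R\ge\frac{JbL^2}{H}\ge\frac{JbH}{16}.$$
In the first construction $Jb\ge d/4$, and in the second $Jb=b$. Apply Proposition D.1. ∎

**Proof of Theorem 3.** Use Construction C.1 if $\lambda>1/(1200H)$, and Construction C.2 with $b=d-2$ otherwise. In both cases $B\le C(d+H)$. Put $T_\tau=\sum_{t\ge\tau}\sigma_t^2$. For each starting step $\tau\le H-3$ we have $D^2\ge T_{\tau+3}$, so
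$$\mathcal R\ge\frac{1+dT_{\tau+3}/4}{T_\tau}.$$
If $e^{c\mathcal R}\ge K$ for some such $\tau$, Proposition D.1 proves the theorem.

Otherwise, $T_\tau\log K>c(1+dT_{\tau+3}/4)$ for all $\tau\le H-3$. We have $\log K\le\sqrt d\log d$, and $d$ exceeds a large constant. Hence
$$T_\tau\ge d^{-1}+d^{1/3}T_{\tau+3}.$$
Iterating downward from $\tau=H-3$ gives, for $H\ge44$,
$$T_1\ge d^{(H-6)/9-1}\ge d^{H/20+1}\ge HK.$$
Some step $t$ therefore has $\sigma_t^2\ge K$.

Consider now an MDP with one state per step. At step $t$ there are two actions, with features $e_1,e_2$ and rewards $1,0$. Every other step has the single feature $e_1$ and zero reward, so $\bar V_{t+1}$ is a centered Gaussian.

If the first action has been played $n_1$ times, the difference of the two estimated action values is Gaussian. Its mean is $n_1/(n_1+\lambda)$ and its variance is at least $\sigma_t^2/(n_1+\lambda)$. The mean is thus at most $\sqrt{n_1}/\sigma_t\le1$ standard deviations. In every episode the agent picks the wrong action with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. ∎

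**Proof of Proposition 2.** Use Construction C.1 with $H=3$ and $\tau=1$, and work on $\mathcal E$. Suppose that $n=n^\star$ and no escape has occurred.

Each feature of lane $j$ satisfies $1=\phi^\top e_0\le\|\phi\|_{\Sigma^{-1}}\sqrt{n_j+\lambda}$. The mean fitted value over the lane's samples is nonnegative. Hence $\bar V^j\ge\alpha_k/\sqrt{n_j+\lambda}$ for every visited lane, and Lemma C.2 gives
$$W\ge\frac{\alpha_k}{32\sqrt{33N}}.$$

The bonuses at $x$, $y$ and *enter* are at most $\alpha_k/\sqrt{n^\star}$, and $0\le U\le\alpha_k/\sqrt{n^\star}$. The regression coefficients are those of Lemma C.1. Thus
$$\bar Q(\text{enter})\le\frac{\alpha_k}{\sqrt N}\Big(\frac3{\sqrt{8J}}-\frac1{1100\cdot32\sqrt{33}}\Big).$$
This is negative when $J$ is a large enough constant, whereas $\bar Q(\text{quit})\ge0$. No escape ever occurs. The agent enters at most $32n^\star\le C(1+\lambda)$ times, and every other episode costs $1/8$. ∎

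## E Regret Upper Bound

Here $\lambda=1$ and $\|\phi_t\|\le1$. Let $\omega=C(B+\sqrt{d\log(2HK)})$ with $C$ large. Write $\hat\theta_{tk}(\theta)$ for the ridge fit to the targets $r_{ti}+V^\theta_{t+1}(s_{t+1,i})$.

### E.1 Concentration

**Lemma E.1.** With probability at least $1-1/K$, for all $t\le H$, $k\le K$ and $\theta\in\mathbb R^d$,
$$\|\hat\theta_{tk}(\theta)-\mathcal T_t\theta\|_{\Sigma_{tk}}\le\omega(1+\|\theta\|).\tag{2}$$

*Proof.* Put $\eta_i(\theta)=V^\theta_{t+1}(s_{t+1,i})-\mathbb P_tV^\theta_{t+1}(s_{ti},a_{ti})$. Then
$$\hat\theta_{tk}(\theta)-\mathcal T_t\theta=\Sigma_{tk}^{-1}\Big(-\mathcal T_t\theta+\sum_{i<k}\phi_{ti}\eta_i(\theta)\Big).$$
The first term contributes at most $B(1+\|\theta\|)$. The second is positively homogeneous in $\theta$, so it suffices to treat unit vectors.

For a fixed unit vector, $\eta_i(\theta)$ is conditionally $1$-sub-Gaussian. Apply Lemma F.2 with a union bound over the steps and over a $1/K$-net of the sphere of size at most $(3K)^d$. This gives the bound $C\sqrt{d\log(2HK)}$ on the net.

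Moving to the nearest net point changes each $\eta_i$ by at most $2/K$. Since $\|\sum_i\phi_{ti}z_i\|_{\Sigma_{tk}^{-1}}\le\|z\|$ for every vector $z$, this adds at most $2$. ∎

Call $\xi_t$ *typical* if $\|\xi_t\|_{\Sigma_t}\le\omega\sigma_t$. By Lemma F.1 this fails with probability at most $1/(100HK)$.

Put $\zeta_t=1+\|\bar\theta_t\|$. Under (2), and conditionally on the perturbations of later steps,
$$\Sigma_t^{1/2}\Delta_t\sim\mathcal N(\mu_t,\sigma_t^2I)\quad\text{with}\quad\|\mu_t\|\le\omega\zeta_{t+1}.\tag{3}$$
We also have $\|\mathcal T_t\bar\theta_{t+1}\|\le B\zeta_{t+1}$. If $\xi_t$ is typical, it follows that
$$\max\{\zeta_t,\|\Delta_t\|_{\Sigma_t}\}\le3\omega\zeta_{t+1}+\omega\sigma_t.\tag{4}$$

### E.2 From Optimism to Regret

The next lemma adapts the standard passage from a probability of optimism to a regret bound (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017; Zanette et al., 2020). Define the events
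$$\mathcal B=\Big\{\max_t\|\Delta_t\|_{\Sigma_t}\le M\Big\},\qquad \mathcal O=\mathcal B\cap\big\{\langle\phi_t^{\pi^\star},\Delta_t\rangle\ge0\text{ for all }t\big\}.$$

**Lemma E.2.** Suppose that in every episode in which (2) holds, conditionally on the past and the initial state, $\mathbb P(\mathcal B)\ge1-1/K$ and $\mathbb P(\mathcal O)\ge p$. Then
$$\mathbb E\,\mathrm{Regret}(K)\le2H+\frac{3M}{p}H\sqrt{2dK\log(1+K)}.$$

*Proof.* Fix such an episode, and let $w(\pi)=\sum_t\mathbb E_\pi\|\phi_t\|_{\Sigma_{tk}^{-1}}$. All values below are taken at $s_{1k}$.

Some draw in $\mathcal O$ has a greedy policy $\tilde\pi$ with $w(\tilde\pi)\le\mathbb Ew(\pi_k)/p$. Apply Proposition 1 to this draw, first with $\pi^\star$ and then with $\tilde\pi$. It gives $V_1^\star\le V_1^{\tilde\pi}+Mw(\tilde\pi)$.

For any draw in $\mathcal B$, Proposition 1 now yields
$$V_1^{\pi_k}+Mw(\pi_k)\ge\bar V_1\ge V_1^{\tilde\pi}-Mw(\tilde\pi)\ge V_1^\star-2Mw(\tilde\pi).$$
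The conditional expected regret is therefore at most $(3M/p)\,\mathbb Ew(\pi_k)+H/K$.

Failures of (2) contribute at most $H$ in total. By Cauchy–Schwarz and Lemma F.3, $\sum_k\mathbb Ew(\pi_k)\le H\sqrt{2dK\log(1+K)}$. ∎

### E.3 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4(a).** Take $\sigma=5BH\omega$. If all perturbations are typical, (4) gives $\mathcal B$ with $M=\sigma(4\omega)^H$.

To bound $\mathbb P(\mathcal O)$, proceed backward in $t$. Suppose $\|\Delta_{t'}\|_{\Sigma_{t'}}\le1$ for all $t'>t$. Each of these backups raises the supremum norm of the value by at most $2$, so $|\bar V_{t'}|\le2H$ for all $t'>t$. Consequently
$$\zeta_{t+1}\le2+B(1+2H)\le5BH,$$
and $\|\mu_t\|\le\sigma$ in (3).

The density of $\Sigma_t^{1/2}\Delta_t$ on the unit ball is then at least $e^{-2}(2\pi\sigma^2)^{-d/2}$. Any half of that ball has volume at least $\frac12(2/\sqrt d)^d$. So with conditional probability at least $(20\sigma\sqrt d)^{-d}$, both $\|\Delta_t\|_{\Sigma_t}\le1$ and $\langle\phi_t^{\pi^\star},\Delta_t\rangle\ge0$.

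Lemma E.2 applies with $p=(20\sigma\sqrt d)^{-dH}$. Since $\sigma,\omega\le\Lambda^C$, the result follows. ∎

**Proof of Theorem 4(b).** Take $\sigma_t=\omega(2\omega)^{2(H-t)}$. If the perturbations after step $t$ are typical, induction on (4) gives $\zeta_{t+1}\le(2\omega)^{2(H-t)}$, and hence $\|\mu_t\|\le\sigma_t$. If all perturbations are typical, $\mathcal B$ holds with $M=(2\omega)^{2H}$.

Given typical perturbations after step $t$, (3) shows that $\langle\phi_t^{\pi^\star},\Delta_t\rangle\ge0$ and $\xi_t$ is typical with probability at least $\Phi(-1)-1/100\ge1/7$. Apply Lemma E.2 with $p=7^{-H}$. ∎

**Proof of Corollary 1.** For uniform schedules, use Theorem 1 when $\lambda>1/(4800H)$, and Theorem 2 with $b=d-2$ otherwise. For stepwise schedules, use Theorem 3. For the upper bounds, substitute $K=\lceil e^{C'dH\log(dH)}\rceil$ in Theorem 4(a) and $K=\lceil d^{C'H}\rceil$ in Theorem 4(b), with $C'$ a large constant. ∎

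## F Technical Lemmas

**Lemma F.1** (Boucheron et al., 2013, Theorem 5.6). If $g$ is a standard Gaussian vector and $f$ is $\ell$-Lipschitz, then for $z\ge0$,
$$\mathbb P\big(f(g)-\mathbb Ef(g)\ge z\big)\le e^{-z^2/(2\ell^2)}.$$
The same bound holds for the lower tail.

**Lemma F.2** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\phi_i\in\mathbb R^d$ be predictable with $\|\phi_i\|\le1$. Let $\eta_i$ be adapted and conditionally $1$-sub-Gaussian. Put $\Sigma_k=I+\sum_{i<k}\phi_i\phi_i^\top$. With probability at least $1-\delta$, for all $k\le K$,
$$\Big\|\sum_{i<k}\phi_i\eta_i\Big\|^2_{\Sigma_k^{-1}}\le d\log(1+K)+2\log(1/\delta).$$

**Lemma F.3** (Abbasi-Yadkori et al., 2011, Lemma 11). With the same notation,
$$\sum_{k\le K}\|\phi_k\|^2_{\Sigma_k^{-1}}\le2d\log(1+K).$$
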